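# Uniform quasi-convex optimisation in any dimension via Relay Extremum Seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how fast extremum seeking can be when the cost is only known to be strictly quasi-convex. We prove that a relay scheme with random dither, tuned only on the dimension $n$ and the accuracy $\epsilon$, optimises every such cost in $O(nr_0^2/\epsilon^2)$ steps, where $r_0$ is the initial distance from the minimiser and accuracy is measured on the level sets. The bound does not depend on the magnitude, slope, saddle points or regularity of the cost, and the dither amplitude may be of order $\epsilon$. The scheme also passes over local minima of nearly the largest size that any polynomial-time method tolerates. Finally, we determine, up to logarithms, how many measurements quasi-convex optimisation requires. The proofs replace gradient approximations by isoperimetric inequalities.

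## 1 Introduction

The stability theory of Extremum Seeking (ES) rests on [1, 2], where a small dither makes the average system close to a gradient flow. Mimmo, Marconi and Notarstefano [3] analysed the scalar average system through the first Fourier coefficient of the output. This allowed them to treat strictly quasi-convex costs, with saddle points, at any dither amplitude. They also showed that a high-pass filter frees the gain from the magnitude of the cost, and they added shallow local minima in [4]. Their gain still depends on a Lipschitz constant, and their convergence time depends on the flatness of the cost. In several variables, finite dithers can produce the gradient flow of a smoothed cost [5], whose speed again depends on the cost.

A tuning that is completely uniform should be unaffected by increasing transformations of the output. This suggests using only comparisons between measurements. When normals to the level sets are available, $O(r_0^2/\epsilon^2)$ steps suffice for quasi-convex costs [6]. Comparison methods estimate these normals from small perturbations, under smoothness assumptions [7, 8].

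The closest result is due to Scheinberg and Xiong [9]. They use $O(nr_0^2/\epsilon^2)$ comparisons, up to logarithmic factors, provided that the level sets have tangent balls whose radii obey a growth condition. Their probing radius must be small enough for this geometry. For convex Lipschitz costs and exact values, the number of measurements is known up to logarithms: see [10, 11, 12] for upper bounds and [13, 14] for lower bounds.

Against this background, the paper makes three contributions.

First, we prove convergence bounds that are the same for all strictly quasi-convex costs on $\mathbb R^n$. They require neither continuity nor a small dither, and they contain no logarithms. The update laws are of familiar types, namely a random-direction sign method [7] and a two-sample rank-based evolution strategy [15]. What is new is the guarantee.

Second, we show that the same order of convergence holds in the presence of local minima and arbitrary bounded errors. This extends the setting of [4] to $\mathbb R^n$, with a tolerance that is optimal up to logarithms.

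Third, we prove that, up to logarithms and at every accuracy, quasi-convex optimisation from comparisons needs as many measurements as convex optimisation from exact values.

Section 2 formulates the problem and adds a relay to the basic scheme of [3]. Section 3 treats the high-pass version and states the main theorem. Section 4 discusses optimality, and Section 5 concludes. All proofs are in the Appendices.

## 2 Problem Formulation

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed Euclidean balls. The unknown cost $h:\mathbb R^n\to\mathbb R$ satisfies the following condition.

**Assumption 1.** The function $h$ is Borel and has convex sublevel sets. There is $x^\star$ such that $t\mapsto h(x^\star+te)$ is strictly increasing on $[0,\infty)$ for every unit vector $e$.

**Remark 1.** Every continuous strictly quasi-convex function with a unique minimiser satisfies Assumption 1. Saddle points, corners of the level sets and jumps are all allowed. Each level set meets each ray from $x^\star$ at most once, so it has Lebesgue measure zero.

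Accuracy is measured by the level-set gap (compare [6, 9])
$$
\rho(z):=\operatorname{dist}\big(x^\star,\{z':h(z')\ge h(z)\}\big).\tag{1}
$$
It is a nondecreasing function of $h(z)$, it is at most $|z-x^\star|$, and
$$
B(x^\star,\rho(z))\subseteq\{h<h(z)\}.\tag{2}
$$
For continuous $h$, the inequality $\rho(z)\le\epsilon$ means that $h(z)\le\max_{\bar B(x^\star,\epsilon)}h$. If $h$ is $L$-Lipschitz on that ball, it gives $h(z)-h(x^\star)\le L\epsilon$.

The problem of *uniform extremum seeking* is the following. Given only $n$ and $\epsilon$, design a scheme that attains gap $\epsilon$ in a time depending on the cost only through a bound $r_0\ge|x_0-x^\star|$.

We start from the sinusoidal scheme of [3]. Let $v_0,v_1,\dots$ be independent and uniform on the unit sphere. During the period $[k,k+1)$, apply the input $x_k+\delta v_k\sin 2\pi t$. Compute the first Fourier coefficient of the output,
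$$
b_{1,\delta}(x,v):=2\int_0^1h(x+\delta v\sin2\pi t)\sin2\pi t\,dt,
$$
and pass it through a relay:
$$
x_{k+1}=x_k-\gamma\operatorname{sgn}\big(b_{1,\delta}(x_k,v_k)\big)\,v_k.\tag{3}
$$
The average of (3) has the following property.

**Lemma 1.** Let Assumption 1 hold, and suppose that $\rho\ge r>\delta$ on $\bar B(x,\delta)$. Then
$$
\mathbb E\big[\operatorname{sgn}(b_{1,\delta}(x,v))\,v\big]\cdot(x-x^\star)\ \ge\ \sqrt{\frac2{\pi n}}\,(r-\delta).
$$

Hence a single gain serves all costs and all initial conditions.

**Proposition 1.** Let Assumption 1 hold, let $0<\delta<\epsilon$, and set $\gamma^\star:=(\epsilon-\delta)\sqrt{2/(\pi n)}$. Let $\tau$ be the first $k$ for which $\bar B(x_k,\delta)$ contains a point of gap at most $\epsilon$. For every $\gamma\in(0,\gamma^\star]$, the trajectories of (3) satisfy $\mathbb E\tau\le r_0^2/(\gamma\gamma^\star)$. For $\gamma=\gamma^\star$ this reads
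$$
\mathbb E\tau\le\frac{\pi n}{2}\,\frac{r_0^2}{(\epsilon-\delta)^2}.
$$

Proposition 1 concerns only the first arrival. Section 3 controls the whole run.

### 2.1 Comments on gradient-based analyses

Linear demodulation does not give such a bound. Take $n=1$, $\delta<1/6$ and $h(x)=(x^2-1)^p$ with $p$ odd. On $[1-\delta,1+\delta]$ the average system of [3] has speed at most $\gamma(6\delta)^p$, so its crossing time is unbounded in $p$. For the relay scheme, Proposition 1 gives one bound for all $p$.

Moreover, Lemma 1 does not say that the relay estimates a normalised gradient. A level set may have arbitrarily many corners within the dither range. The proof shows instead that the surface on which the relay switches cannot have small area.

## 3 The High-Pass Relay (HPR)-ES Algorithm

Let $u_k,u_k'$ be independent Gaussian vectors with zero mean and covariance $I_n/n$. Apply the two inputs
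$$
s_k=x_k+\delta u_k,\qquad s_k'=x_k+\delta u_k',
$$
so that $\delta$ is the root-mean-square dither amplitude. Measure $y_k=h(s_k)$ and $y_k'=h(s_k')$, and update
$$
x_{k+1}=\Pi_{\mathcal X}\big(x_k-\gamma\operatorname{sgn}(y_k-y_k')\,(u_k-u_k')\big).\tag{4}
$$
Here $\Pi_{\mathcal X}$ is the projection onto a closed convex set containing $x_0$ and $x^\star$. The choice $\mathcal X=\mathbb R^n$ is allowed. The difference $y_k-y_k'$ is the simplest high-pass filter. Together with the relay, it makes (4) invariant under every strictly increasing transformation of $h$.

For a fixed state $x$, with inputs $s=x+\delta u$ and $s'=x+\delta u'$, define
$$
F(x):=\mathbb E\big[\operatorname{sgn}(h(s)-h(s'))(u-u')\big],\qquad
\bar\rho(x):=\max\Big\{\mathbb E\min\{\rho(s),\rho(s')\},\ \tfrac12\rho(x)\Big\}.
$$
Thus $-\gamma F$ is the average update before projection. The index $\bar\rho$ controls the gap of the better input and the gap of the state.

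**Lemma 2.** Let Assumption 1 hold. For every $x\in\mathbb R^n$ and every $\delta>0$,
$$
F(x)\cdot(x-x^\star)\ \ge\ \frac{2}{\sqrt{\pi n}}\Big(\bar\rho(x)-\frac32\delta\Big).\tag{5}
$$

The factor $2/\sqrt{\pi n}$ is sharp: for $h(z)=|z-x^\star|$, both sides have the same limit as $\delta\to0$. Unlike Lemma 1, inequality (5) holds at every point. This leads to the main result.

**Theorem 1.** Let Assumption 1 hold. For all $\gamma,\delta>0$ and all $T\ge1$, the trajectories of (4) satisfy
$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\,\bar\rho(x_k)\ \le\ \frac32\delta+\frac{\sqrt{\pi n}}4\Big(2\gamma+\frac{r_0^2}{\gamma T}\Big).\tag{6}
$$
In particular, take any $\delta\in(0,2\epsilon/3)$ and set $\gamma=(\epsilon-3\delta/2)/\sqrt{\pi n}$. Then the left-hand side of (6) is at most $\epsilon$ for all
$$
T\ \ge\ \frac{\pi n}{2}\,\frac{r_0^2}{(\epsilon-3\delta/2)^2}.
$$

The tuning involves neither $h$ nor $r_0$, so the result is global. With vanishing parameters the convergence is exact.

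**Corollary 1.** Let Assumption 1 hold with $h$ continuous, and use $\gamma=\delta=1/(k+1)$ at step $k$ of (4). Then $x_k\to x^\star$ almost surely, from every initial condition.

We now allow the measurements to deviate from $h$.

**Assumption 2.** The measurements satisfy $|y_k-h(s_k)|\le A$ and $|y_k'-h(s_k')|\le A$. The errors may depend arbitrarily on the past and present dithers, but they do not anticipate future ones. There is $\ell>0$ such that
$$
h(x^\star+(t+\ell)e)>h(x^\star+te)+2A\qquad\text{for all }t\ge0,\ |e|=1.
$$

**Remark 2.** This covers every cost within distance $A$ of $h$, however many local minima it has. For $n=1$ it includes the class of [4]: if $\alpha$ is the growth modulus used there, any $\ell$ with $\alpha(\ell)>2A$ will do. The length $\ell$ is the radial scale below which errors can reverse the order of the values. The gap still refers to $h$.

**Theorem 2.** Let Assumptions 1–2 hold, and let $\mathcal X$ have diameter at most $D$, where $D\ge\delta$. Set $\lambda:=2\sqrt{\log(16D/\delta)}$ and $\delta':=\delta\max\{1,\lambda/\sqrt n\}$. If
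$$
\ell\le\frac{\delta}{16\lambda\sqrt n},\tag{7}
$$
then, for all $\gamma>0$ and $T\ge1$, the trajectories of (4) satisfy
$$
\frac1T\sum_{k=0}^{T-1}\mathbb E\,\rho(x_k)\ \le\ 32\delta'+\sqrt{\pi n}\Big(2\gamma+\frac{r_0^2}{\gamma T}\Big).
$$

For instance, take $\delta=\epsilon/64$ and suppose that $n\ge\lambda^2$. Then $O(nr_0^2/\epsilon^2)$ steps still suffice, with $\ell$ of order $\epsilon/\sqrt{n\log(D/\epsilon)}$. The tolerance (7) is nearly proportional to $\delta$, which is why it matters that the dither need not be small.

## 4 Optimality Results

A *strategy* chooses $N$ points of $\mathbb R^n$ adaptively, possibly at random, receives the value measured at each of them, and returns a point $\hat x$. Put $\kappa:=r_0/\epsilon$. Let $N^\star(n,\kappa)$ be the least $N$ for which some strategy, given exact values, achieves $\rho(\hat x)\le\epsilon$ with probability at least $1/2$ for every cost satisfying Assumption 1 and $|x_0-x^\star|\le r_0$.

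**Theorem 3.** There are absolute constants $c,C>0$ such that, for $n\ge128$ and $\kappa\ge108$,
$$
c\,\frac{n\min\{n,\kappa^2\}}{\log\min\{n,\kappa^2\}}\ \le\ N^\star(n,\kappa)\ \le\ C\min\big\{n\kappa^2,\ n^2\log\kappa\,\log(n\kappa)\big\}.
$$
The upper bounds are attained using comparisons only. The lower bound already holds for strongly convex costs.

For $\kappa\le\sqrt n$, therefore, no method improves on (4) by more than a factor $O(\log\kappa)$, even with exact values and unlimited memory. At higher accuracy, a cutting-plane method takes over. The order of the lower bound was obtained in [14] for convex Lipschitz functions on a ball. We give a short proof along the same lines, adapted to the present class.

The tolerance of Theorem 2 is also nearly optimal. The argument is the concentration argument of [16, 17].

**Proposition 2.** Let $\ell\le\epsilon\le r_0/2$. For every strategy with $N$ measurements there are a cost and errors satisfying Assumptions 1–2, with this $\ell$ and with $|x_0-x^\star|\le r_0$, such that
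$$
\mathbb P(\rho(\hat x)\le\epsilon)\le2(N+1)\exp\Big(-\frac{n\ell^2}{288\,\epsilon^2}\Big).
$$

Hence a number of measurements polynomial in $n$ can suffice only if $\ell=O(\epsilon\sqrt{\log n/n})$.

## 5 Conclusions

With a relay and a random dither, the uniformity sought in [3] holds in every dimension and extends to the convergence time. Only the initial distance enters the bound. The resulting scheme is nearly optimal in its tolerance to local minima and, for $r_0/\epsilon\le\sqrt n$, in its number of measurements. The results concern static maps and sampled updates, and the logarithmic gaps of Section 4 are not closed here.

## Appendices

We use the following published facts. Here $\mu$ is a Gaussian measure with covariance $\sigma^2I_n$, while $\Phi$ and $\varphi$ are the standard normal distribution function and density.

- **(F1)** [18] For a Borel set $K$ and $a>0$, $\mu(K+B(0,a))\ge\Phi(\Phi^{-1}(\mu(K))+a/\sigma)$.
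- **(F2)** [19] For convex $K,K'$ and $t\in(0,1)$, $\mu((1-t)K+tK')\ge\mu(K)^{1-t}\mu(K')^t$.
- **(F3)** [20] A subset of the open unit ball of $\mathbb R^n$ with half its volume has relative perimeter at least $\omega_{n-1}$, the volume of the unit ball of $\mathbb R^{n-1}$.
- **(F4)** [21] A half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/\mathrm e$ of its volume.
- **(F5)** [22] For $q\le n$, the singular values of an $n\times q$ matrix with independent $N(0,1/n)$ entries all lie within $\sqrt{q/n}+t$ of $1$, with probability at least $1-2\exp(-nt^2/2)$.
- **(F6)** [23] For $v$ uniform on the unit sphere and $t\ge0$, $\mathbb P(|v_1|>t)\le2\exp(-nt^2/2)$.

In Appendices A–C we write $d:=x-x^\star$. When $d\neq0$, the subscript $1$ denotes the component of a vector along $d$.

### A. Proofs of Lemma 1 and Proposition 1

**A cone of increase.** Let
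$$
\mathcal C:=\{t(d+b):t>0,\ |b|<r-\delta\}.
$$
Since $r\le|d|$, this is an open circular cone whose half-angle satisfies $\sin\theta=(r-\delta)/|d|$.

Take $z\in\bar B(x,\delta)$ and $|b|<r-\delta$. The point $z-(d+b)$ lies in $B(x^\star,r)$. By (2), it is interior to the convex set $\{h\le h(z)\}$. Hence so is $z-t(d+b)$ for $t\in(0,1]$. At an interior point of this set we have $h<h(z)$, because one can move away from $x^\star$ without leaving the set. Subdividing segments, we obtain
$$
h(z')<h(z)\quad\text{whenever }z,z'\in\bar B(x,\delta)\text{ and }z-z'\in\mathcal C.
$$

The cost is bounded on every segment, so $\beta(v):=b_{1,\delta}(x,v)$ is defined for all $|v|\le1$. It is odd. If $v-v'\in\mathcal C$, the integrand defining $\beta(v)$ exceeds that of $\beta(v')$ whenever $\sin2\pi t\ne0$. Hence $\beta(v)>\beta(v')$.

For $n=1$ this gives $\operatorname{sgn}\beta(v)=\operatorname{sgn}v_1$, and the lemma follows. Assume now that $n\ge2$.

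**The switching surface.** Write $v=(v_1,v_\perp)$ and define, for $w\in\mathbb R^{n-1}$,
$$
f_+(w):=\inf\{v_1+|w-v_\perp|\cot\theta:\ |v|\le1,\ \beta(v)\ge0\}.
$$
This function is $\cot\theta$-Lipschitz. Let $|v|\le1$. If $v_1>f_+(v_\perp)$, then $v\in v'+\mathcal C$ for some $v'$ with $\beta(v')\ge0$, so $\beta(v)>0$. If $v_1<f_+(v_\perp)$, then $\beta(v)<0$ by definition of $f_+$.

Since $\beta$ is odd, both implications also hold for $f_-(w):=-f_+(-w)$. They therefore hold for $f:=(f_++f_-)/2$, which is odd and $\cot\theta$-Lipschitz.

By oddness, the graph of $f$ bisects the unit ball. Let $\Omega:=\{w:|w|^2+f(w)^2<1\}$. Then (F3) gives
$$
\omega_{n-1}\le\int_\Omega\sqrt{1+|\nabla f|^2}\,dw\le\frac{\operatorname{vol}\Omega}{\sin\theta}.
$$

**The average.** Pair the points $(\pm a,w)$ of the sphere, where $a=\sqrt{1-|w|^2}$. The difference $\operatorname{sgn}\beta(a,w)-\operatorname{sgn}\beta(-a,w)$ is nonnegative, and it equals $2$ on $\Omega$. On each hemisphere the area element satisfies $|v_1|\,dS=dw$. If $S$ is the area of the sphere, it follows that
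$$
\mathbb E[\operatorname{sgn}(\beta(v))v_1]\ge\frac{2\operatorname{vol}\Omega}{S}\ge\sin\theta\,\frac{2\omega_{n-1}}S=\sin\theta\ \mathbb E|v_1|.
$$
For a standard Gaussian vector $g$,
$$
\sqrt{2/\pi}=\mathbb E|g_1|=\mathbb E|g|\,\mathbb E|v_1|\le\sqrt n\,\mathbb E|v_1|.
$$
Multiplying by $|d|$ proves Lemma 1.

For $k<\tau$, apply Lemma 1 with $r=\epsilon$. The conditional expected decrease of $|x_k-x^\star|^2$ is at least $2\gamma\gamma^\star-\gamma^2\ge\gamma\gamma^\star$. Summation gives $\gamma\gamma^\star\,\mathbb E\min\{\tau,T\}\le r_0^2$ for all $T$. Proposition 1 follows. ∎

### B. Proofs of Lemma 2, Theorem 1 and Corollary 1

Set $\sigma:=\delta/\sqrt n$. Write $s=x+\sigma g$ and $s'=x+\sigma g'$ with $g,g'$ independent standard Gaussian vectors, and let $\mu$ be the law of $s$. By Remark 1, $h(s)$ has no atoms. Consequently
$$
P:=\mu\{h<h(s)\},\qquad P':=\mu\{h<h(s')\}
$$
are uniform on $(0,1)$. The random set $K:=\{h<h(s')\}$ is convex and almost surely contains $x^\star$. Exchanging $g$ with $g'$ and using $\mathbb Eg=0$, we get
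$$
\sqrt n\,F(x)=2\,\mathbb E[\operatorname{sgn}(h(s)-h(s'))\,g]=-4\,\mathbb E[\mathbf 1_K(s)\,g].\tag{8}
$$

**Dilation.** We differentiate along dilations centred at $x^\star$, a device used for star-convex functions in [24]. Fix $s'$, and let $K_t:=x^\star+(1+t)(K-x^\star)$. If $\psi$ is the density of $\mu$, then
$$
\mu(K_t)=(1+t)^n\int_K\psi\big(z+t(z-x^\star)\big)\,dz.
$$
Gaussian decay permits differentiation under the integral sign, which gives
$$
\Delta:=\frac{d}{dt}\mu(K_t)\Big|_{t=0}
=\mathbb E\Big[\mathbf 1_K(s)\Big(n-|g|^2-\frac{g\cdot d}\sigma\Big)\,\Big|\,s'\Big].\tag{9}
$$
By convexity, $K_t=K+t(K-x^\star)$ for $t>0$. Thus $K_t$ contains $K$ and, by (2), the set $K+B(0,t\rho(s'))$. Differentiating (F1) at zero yields
$$
\sigma\Delta\ge\rho(s')\,I(P')\ge0,\qquad I:=\varphi\circ\Phi^{-1}.\tag{10}
$$

Next, $\mathbb E[\mathbf 1_K(s)\mid s]=1-P$. The variances of $P$ and $|g|^2$ are $1/12$ and $2n$. Equations (8)–(9) and the Cauchy–Schwarz inequality give
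$$
\sqrt n\,F(x)\cdot d=4\sigma\,\mathbb E\Delta+4\sigma\,\mathbb E[(1-P)(|g|^2-n)]
\ \ge\ 4\sigma\,\mathbb E\Delta-\frac{4\delta}{\sqrt6}.\tag{11}
$$

**From ranks to gaps.** The function $I$ is concave, symmetric about $1/2$, and vanishes at $0$. Its integral over $[0,1]$ is $\int\varphi^2=1/(2\sqrt\pi)$.

For $a\ge0$, put $q(a):=\mathbb P(\rho(s)>a)$. Since $\rho$ is a nondecreasing function of $h$, the event $\{\rho(s)>a\}$ coincides almost surely with $\{P>1-q(a)\}$. Therefore
$$
\mathbb E[\rho(s)I(P)]=\int_0^\infty\!\int_0^{q(a)}I(p)\,dp\,da.
$$
We bound the inner integral in two ways.

- Concavity gives $I(qp)\ge qI(p)$ for $q\in[0,1]$. So the inner integral is at least $q(a)^2/(2\sqrt\pi)$, and $q(a)^2=\mathbb P(\min\{\rho(s),\rho(s')\}>a)$.
- Quasi-convexity gives $\max\{h(x+\sigma g),h(x-\sigma g)\}\ge h(x)$. Thus $q(a)\ge1/2$ for $a<\rho(x)$, and the inner integral is then at least $1/(4\sqrt\pi)$.

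Together with (10), these bounds give
$$
\sigma\,\mathbb E\Delta\ge\frac{\bar\rho(x)}{2\sqrt\pi}.\tag{12}
$$
Since $2\sqrt{\pi/6}<3/2$, Lemma 2 follows from (11) and (12).

**The trajectories.** Let $\mathbb E_k$ denote expectation given the history before step $k$. Projection does not increase the distance to $x^\star$, and $\mathbb E|u_k-u_k'|^2=2$. Hence
$$
\mathbb E_k|x_{k+1}-x^\star|^2\le|x_k-x^\star|^2-\frac{4\gamma}{\sqrt{\pi n}}\Big(\bar\rho(x_k)-\frac32\delta\Big)+2\gamma^2.\tag{13}
$$
Taking expectations and summing over $k$ proves (6). The last claim of Theorem 1 follows by substitution.

For Corollary 1, the terms $\gamma\delta$ and $\gamma^2$ in (13) are summable. By supermartingale convergence, almost surely $|x_k-x^\star|$ converges and $\sum_k\rho(x_k)/(k+1)<\infty$. In particular, $\liminf_k\rho(x_k)=0$.

For $a>0$, continuity and monotonicity along rays give
$$
\inf_{|z-x^\star|\ge a}h(z)=\min_{|z-x^\star|=a}h(z)>h(x^\star).
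$$
By continuity at $x^\star$, the gap is then bounded away from zero outside $B(x^\star,a)$. So the limit of $|x_k-x^\star|$ is zero. ∎

### C. Proof of Theorem 2

Condition on the history, set $x=x_k$, and keep the notation of Appendix B. Let $\tilde F$ be the conditional mean of $\operatorname{sgn}(y_k-y_k')(u_k-u_k')$. Errors can affect the relay only on the event
$$
\mathcal E:=\{|h(s)-h(s')|\le2A\}.
$$
Therefore
$$
\sqrt n\,\tilde F\cdot d\ge\sqrt n\,F(x)\cdot d-W,\qquad W:=2\,\mathbb E\big[|(g-g')\cdot d|\,\mathbf 1_{\mathcal E}\big].
$$
We claim that
$$
W\le2\sigma\,\mathbb E\Delta+7\delta'.\tag{14}
$$
If $|d|\le3\delta'$, then $W\le4|d|/\sqrt\pi\le7\delta'$, and the claim holds.

Assume that $|d|>3\delta'$. Put
$$
p_0:=\exp(-\lambda^2/2),\qquad t:=2\ell/|d|,\qquad\mathcal E':=\mathcal E\cap\{|g_1|\le\lambda,\ |g_1'|\le\lambda\}.
$$
Note that $\lambda>3$, that $\ell\le\sigma/(16\lambda)$ by (7), and that $\lambda\sigma+\ell\le|d|/2$.

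**Errors occur in a thin shell.** Suppose that $\mathcal E'$ occurs and $h(s)\ge h(s')$. Then $|s-x^\star|\ge|d|-\lambda\sigma$. Move $s$ a distance $\ell$ towards $x^\star$. By Assumption 2, the new point lies in $K$, and its distance from $x^\star$ is at least $|d|/2$. Hence $s\in K_t\setminus K$. By symmetry,
$$
\mathbb P(\mathcal E')\le2\,\mathbb E\,\mu(K_t\setminus K).\tag{15}
$$

**The measure of the shell.** By (F2), $\log\mu(K_t)$ is concave in $t$. Thus $\mu(K_t)\le P'\exp(t\Delta/P')$.

Let $a:=|d|/\sigma$ and $Z:=n-|g|^2-ag_1$. Since $a^2\ge2n$, for every $\theta\ge0$ we have
$$
\mathbb E\exp(\theta Z)=(1+2\theta)^{-n/2}\exp\Big(\theta n+\frac{\theta^2a^2}{2(1+2\theta)}\Big)\le\exp\big(\theta^2(n+a^2/2)\big)\le\exp(\theta^2a^2).
$$
By (9), $\Delta/P'$ is the mean of $Z$ given $s\in K$. Jensen's inequality gives $\theta\Delta/P'\le\theta^2a^2+\log(1/P')$.

If $P'\ge p_0$, optimising over $\theta$ gives $\Delta/P'\le\sqrt2\,\lambda a$. Then $t\Delta/P'\le2\sqrt2\,\lambda\ell/\sigma<1$, and so $\mu(K_t\setminus K)\le2t\Delta$. The event $P'<p_0$ has probability $p_0$. Thus (15) gives
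$$
\mathbb P(\mathcal E')\le2p_0+4t\,\mathbb E\Delta.
$$

**Conclusion.** The contribution of $\mathcal E\setminus\mathcal E'$ to $\mathbb E[|g_1-g_1'|\mathbf 1_{\mathcal E}]$ is at most
$$
4\,\mathbb E\big[|g_1|\mathbf 1_{|g_1|>\lambda}\big]=8\varphi(\lambda)\le4p_0.
$$
Consequently
$$
W\le2|d|\big(2\lambda\,\mathbb P(\mathcal E')+4p_0\big)\le32\lambda\ell\,\mathbb E\Delta+16D\lambda p_0\le2\sigma\,\mathbb E\Delta+\delta.
$$
The last step uses $\lambda p_0\le\exp(-\lambda^2/4)=\delta/(16D)$. This proves (14).

Combining (11), (12) and (14), we obtain
$$
\sqrt n\,\tilde F\cdot d\ge2\sigma\,\mathbb E\Delta-9\delta'\ge\frac{\rho(x)-32\delta'}{2\sqrt\pi}.
$$
Use this in place of (5) in the derivation of (13), and sum over $k$. ∎

### D. Proof of Theorem 3

Take $x_0=0$.

**The bound $Cn\kappa^2$.** Apply Theorem 1 with accuracy $\epsilon/2$, with $\delta=\epsilon/6$, and with $T=\lceil8\pi n\kappa^2\rceil$. Return the best input tried. Its expected gap is at most $\epsilon/2$, and Markov's inequality finishes the argument.

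**The bound $Cn^2\log\kappa\log(n\kappa)$.** We show that level sets are almost flat near a random point. A related fact for convex functions is used in [12]. Set
$$
R=\lceil3n\log8\kappa\rceil,\quad\eta=\frac1{32\kappa\sqrt n},\quad\zeta=\frac\eta{4\pi},\quad a=\frac\epsilon4,\quad b=\frac{a\zeta}{nR},\quad b'=\frac{b\zeta}n.
$$
Given a centre $z_c$, draw $z$ uniformly in $B(z_c,a)$, and let $K:=\{h<h(z)\}$. Almost surely $z\in\bar K\setminus K$. So there is a unit vector $\xi$ with $\xi\cdot(z'-z)\le0$ for all $z'\in K$.

*Step 1: flatness.* Let $v$ be uniform in the unit ball, and put $m(z):=\mathbb P(z+bv\in K\mid z)$. Then $m(z)\le1/2$. The event $z+bv\in B(z_c,a)$ has probability at least $1-nb/a$. On this event the pair $(z,z+bv)$ is exchangeable, and ties have probability zero. Hence
$$
\mathbb E\big[\tfrac12-m(z)\big]\le\frac{nb}{2a}.
$$
By Markov's inequality, $m(z)>1/2-\zeta$ with probability at least $1-1/(2R)$. Call such a point $z$ *flat*.

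*Step 2: one comparison at a flat point.* For a unit vector $\theta$, test whether $z+b'\theta\in K$. A positive answer implies $\xi\cdot\theta\le0$.

After a negative answer, there is a unit vector $\xi'$ with $\xi'\cdot(z'-z)\le b'\xi'\cdot\theta$ for all $z'\in K$. Since $z\in\bar K$, we have $\xi'\cdot\theta\ge0$. The density of $\xi'\cdot v$ is at most $\omega_{n-1}/\omega_n\le n$. Therefore
$$
\tfrac12-\zeta<m(z)\le\mathbb P(\xi\cdot v\le0,\ \xi'\cdot v\le\zeta/n)\le\tfrac12-\frac{\angle(\xi,\xi')}{2\pi}+\zeta.
$$
Thus $\angle(\xi,\xi')<\eta$, and a negative answer implies $\xi\cdot\theta\ge-\eta$.

*Step 3: the normal.* We use the orthogonal-complement construction of [9]. In any plane, $O(\log(1/\eta))$ tests find a unit vector $\theta$ with $|\xi\cdot\theta|\le\eta$. Indeed, test two opposite unit vectors. If the answers agree, either vector will do. Otherwise, bisect an arc between them until two vectors with different answers are within $\eta$, and keep the one with the negative answer.

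Repeat this $n-1$ times, each time in a plane orthogonal to the vectors already found. Let $\hat\xi$ complete them to an orthonormal basis. Then $(\xi\cdot\hat\xi)^2\ge1-n\eta^2$. One more test fixes the sign, so that
$$
|\hat\xi-\xi|\le2\sqrt n\,\eta=\frac1{16\kappa}.
$$

*Step 4: cuts.* Start from the body $\bar B(0,2r_0)$. In each of $R$ rounds, take $z_c$ to be the centroid of the current body, draw $z$, compute $\hat\xi$, and keep the half-space $\hat\xi\cdot(z'-z_c)\le0$. Return the best of the points $z$.

With probability at least $1/2$, all these points are flat. Suppose that, in this case, all of them have gap greater than $\epsilon$. By (2), in each round every $z'\in B(x^\star,\epsilon/4)$ satisfies $\xi\cdot(z'-z)\le-3\epsilon/4$. Hence
$$
\hat\xi\cdot(z'-z_c)\le-\frac{3\epsilon}4+\frac\epsilon4+\frac{4r_0}{16\kappa}<0.
$$
So this ball survives all the cuts. This contradicts (F4), because $(1-1/\mathrm e)^R<(8\kappa)^{-n}$. The method uses $O(Rn\log(1/\eta))$ comparisons, as required.

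**The lower bound.** As in [14], we use a maximum of random linear forms and bound their posterior means. Let
$$
q:=\min\{\lfloor n/16\rfloor,\lfloor(\kappa/108)^2\rfloor\}\ge1.
$$
Let $G_1,\dots,G_q$ be independent standard Gaussian vectors in $\mathbb R^n$, and define
$$
h(z):=\max_j\frac{G_j\cdot z}{\sqrt n}+\frac\beta2|z|^2,\qquad\beta:=\frac3{2r_0\sqrt q}.
$$
This cost satisfies Assumption 1. If $p$ is the point of least norm in the convex hull of the vectors $G_j/\sqrt n$, then $x^\star=-p/\beta$ and $h(x^\star)=-|p|^2/(2\beta)$.

*Step 1: success requires correlation.* Let $\mathcal G$ be the event that all singular values of the matrix with columns $G_j/\sqrt n$ lie in $[1/2,3/2]$. By (F5), $\mathbb P(\mathcal G)\ge1-2\exp(-n/32)$.

On $\mathcal G$ we have $1/2\le\sqrt q\,|p|\le3/2$. Hence $|x^\star|\le r_0$ and $h(x^\star)\le-r_0/(12\sqrt q)$. Moreover, $h$ is $9/2$-Lipschitz on $\bar B(0,2r_0)$. Thus $\rho(\hat x)\le\epsilon$ implies $h(\hat x)\le-r_0/(24\sqrt q)$. In that case $\hat x\ne0$, and for every $j$,
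$$
-\frac{G_j\cdot\hat x}{\sqrt n}\ge\frac{r_0}{24\sqrt q}+\frac\beta2|\hat x|^2\ge\frac{|\hat x|}{\sqrt{8q}}.
$$
Put $\theta:=\hat x/|\hat x|$, taking any fixed unit vector if $\hat x=0$. Success on $\mathcal G$ implies
$$
X:=\Big(\theta\cdot\sum_jG_j\Big)^2\ge\frac{nq}8.\tag{16}
$$

*Step 2: the posterior is a product.* Fix the random seed of the strategy. At a query $z$, reveal the least maximising index $i$ and the number $G_i\cdot z$. Together they determine $h(z)$. Let $\mathcal T$ be the resulting transcript.

Conditionally on $\mathcal T$, the vectors $G_j$ are independent. This follows by induction on the queries, since an answer $(i,y)$ imposes a separate condition on each vector: $G_i\cdot z=y$, $G_j\cdot z<y$ for $j<i$, and $G_j\cdot z\le y$ for $j>i$.

Let $M_j:=\mathbb E[G_j\mid\mathcal T]$. For $i\ne j$, conditional independence gives $\mathbb E[M_i\cdot M_j]=\mathbb E[G_i\cdot G_j]=0$. Splitting $\mathbb E[X\mid\mathcal T]$ into squared mean and variance, we get
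$$
\mathbb EX\le\sum_j\mathbb E|M_j|^2+\sum_j\mathbb E(\theta\cdot G_j)^2.\tag{17}
$$

*Step 3: each measurement reveals little.* Let $G:=(G_1,\dots,G_q)\in\mathbb R^{nq}$. Let $Q$ be any orthogonal projection of rank at most $q$ that is a function of $\mathcal T$. We claim that
$$
\mathbb E|QG|^2\le4N\log q+2(N+q)\log2.\tag{18}
$$
Fix a sequence $\iota\in\{1,\dots,q\}^N$. Run the strategy, answering its $t$-th query $z_t$ by $(\iota_t,G_{\iota_t}\cdot z_t)$, and let $Q_\iota$ be the resulting projection. These answers are $N$ adaptive linear measurements of $G$.

Orthonormalise the measurement directions, followed by a basis of the range of $Q_\iota$. Each new direction is determined by the earlier coordinates of $G$, so each new coordinate is an independent standard normal variable. Thus $|Q_\iota G|^2$ is stochastically dominated by a $\chi^2_{N+q}$ variable, and
$$
\mathbb E\exp(|Q_\iota G|^2/4)\le2^{(N+q)/2}.
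$$
The true run is one of these $q^N$ runs. Hence $\mathbb E\exp(|QG|^2/4)\le q^N2^{(N+q)/2}$, and Jensen's inequality gives (18).

The second sum in (17) has the form $\mathbb E|QG|^2$. By conditional Jensen, the first sum is at most $\mathbb E|QG|^2$ when $Q$ projects onto the span of the vector $(M_1,\dots,M_q)$. Therefore, for every seed,
$$
\mathbb EX\le8N\log2q+3q.
$$
Suppose that the strategy succeeds with probability at least $1/2$ on every admissible cost. Then (16) and Markov's inequality give
$$
\frac12-\exp(-n/32)\le\frac{64N\log2q}{nq}+\frac{24}n.
$$
For $n\ge128$ this forces $N\ge nq/(256\log2q)$. Since $q$ is within an absolute factor of $\min\{n,\kappa^2\}$, the proof is complete. ∎

### E. Proof of Proposition 2

Take $x_0=0$ and $x^\star=2\epsilon v$, with $v$ uniform on the unit sphere. Let $h(z):=|z-x^\star|$ and $A:=\ell/3$. Put $h_0(z):=\sqrt{|z|^2+4\epsilon^2}$. Let the measurement at $z$ be the point of $[h(z)-A,h(z)+A]$ nearest to $h_0(z)$. Assumptions 1–2 hold.

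For $z\neq0$,
$$
|h(z)-h_0(z)|=\frac{4\epsilon|z\cdot v|}{h(z)+h_0(z)}\le\frac{4\epsilon|z\cdot v|}{|z|}.
$$
So the measurement equals $h_0(z)$ outside the set $U:=\{z:|z\cdot v|>\ell|z|/(12\epsilon)\}$. Moreover, $U$ contains $\{\rho\le\epsilon\}=\bar B(x^\star,\epsilon)$.

Run the strategy on $h_0$. Its $N$ queries and its output are independent of $v$. Unless one of these points lies in $U$, the true run is identical and fails. By (F6) and a union bound, the claimed estimate holds on average over $v$. It therefore holds for some $v$. ∎
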